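# Fixed Distributed Controllers that Survive Undetected Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a single linear time invariant controller with a given signal structure can keep working when links fall silent and no unit is told. We assume a strictly proper plant, noise-free links, and a failure pattern that is constant in time. If units may broadcast vectors, four scalars per plant input and output suffice to stabilize the plant and to approximate the closed loop of any strictly proper centralized stabilizing design. This holds simultaneously for all failure patterns that leave the network strongly connected. When failures may cut a two-way network into at most two isolated parts, and wider signals are allowed, one controller tolerates all the patterns exactly when none of them has an unstable fixed mode. With unrestricted width, a signal can be relayed with arbitrarily small steady-state error despite any $k$ failures exactly when there are $k+1$ link-disjoint forward paths and $k$ link-disjoint return paths. Such protection is impossible if the sender broadcasts only one scalar.

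## I. Introduction: The Meaning of a Failed Link

The signal structure of a controller records which of its units hear which others. Rai and Warnick [1] proposed imposing this structure through the dynamical structure function $(Q,P)$ and designing the controller link by link. Once links are explicit objects, it is natural to ask what happens when some of them are lost.

A lost link can mean two things. In consensus-based designs, a unit uses the differences between its own signal and those of its current neighbors. When a link is lost, the corresponding difference is dropped. The unit therefore changes its own dynamics, which requires it to have noticed the loss.

In a dynamical structure function, a lost link is an entry of $Q$ that becomes zero. The receiver hears silence, which is also a legitimate message, and every filter stays as it was. This is the failure we study. Tolerating it means that one linear controller must stabilize exponentially many closed loops, whose gains vary with the routes that survive.

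We show that this is possible whenever the surviving network is strongly connected, and with an arbitrarily small loss of performance. Two resources are needed: units must broadcast more than one scalar, and signals must be able to return to their senders. With these, a fixed linear network can even act as though each unit had been told the topology of its own strongly connected component.

Section II reviews related work and Section III gives the model. Section IV presents the design procedure, the main result, its extension to networks that split, and the two limits just mentioned. Section V gives examples.

## II. Related Work

Dynamical structure functions were introduced in [2]. They are used as controller architectures in [1] and, under the name of network realization functions, in [3]. Those designs are for a fixed set of working links. We adopt the setting of [1], extended to vector signals, and use none of its theorems.

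The classical existence test is due to Wang and Davison [4]. A *fixed mode* of $(A,B,C)$ for a block diagonal pattern is a number that is an eigenvalue of $A+BKC$ for every constant $K$ with that pattern. A proper dynamic controller with that pattern can stabilize the plant if and only if no fixed mode lies in the closed right half plane. Conditions under which every faulty configuration remains controllable, or free of structurally fixed modes, are studied in [5], [6]. Such conditions do not by themselves produce one controller for all configurations.

Producing one controller is the subject of reliable stabilization. Two parallel controllers, either of which may fail, are treated in [7], and a plant together with a positive multiple of it in [8]. For three or more unrelated plants, simultaneous stabilization is much more delicate [9]. Optimization-based designs for networks with dropped packets appear in [10], [11]. They give sufficient conditions that must be checked for the plant at hand.

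The closest results valid for every plant come from distributed observers and controllers. Strong connectivity and sufficiently wide messages remove fixed modes [12], and designs with strong diffusive coupling accommodate changing networks [13], [14]. In the latter, each unit couples to its current neighbors, which is the first meaning of failure above. To our knowledge, no corresponding result is known for undetected failures.

The same distinction occurs in communication. Static network codes [15] keep the relays fixed under failures but adapt the decoder. Push-sum [16] cancels an unknown network gain by dividing two signals, which is nonlinear. Here every unit, including the receiver, is linear and fixed.

Several of our tools are standard. We divide by an unknown gain using high-gain feedback [17], isolate one term of a sum using weights in the exponent [18], and separate time scales as in [19]. Our lower bounds are related to the erasure bounds for frames [20] and the sensitivity sums of circuit theory [21]. The new step is to measure the same surviving path on two different scales, so that feedback can cancel its gain without identifying it.

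## III. Signal Structures with Failing Links

Let $\Gamma$ be a directed graph on $m$ controller units, with links numbered $1,\dots,L$. The plant is

$$\dot x=Ax+Bu+d,\qquad y=Cx,$$

where $d$ is a disturbance. Each of the $n_y$ scalar measurements and $n_u$ scalar controls belongs to one unit. We write $y_i$ and $u_i$ for those of unit $i$; either may be empty.

A *scenario* is a set $S$ of failed links. Put $\xi_e=0$ for $e\in S$ and $\xi_e=1$ otherwise. Unit $i$ is a finite-dimensional, strictly proper, linear time invariant system. It produces $u_i$ and a broadcast signal $w_i$ according to

$$\begin{bmatrix}w_i\\u_i\end{bmatrix}=\sum_{e:\,j\to i}Q_{ij}(s)\,\xi_e\,w_j+P_i(s)\,y_i .$$

This is a dynamical structure function in which $Q$ has the block pattern of $\Gamma$ and $P$ is block diagonal. The *width* of the controller is $\max_i\dim w_i$. The setting of [1] has $w_i=u_i$ scalar.

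The realizations of the units do not depend on $S$. *Stable* always means that the state matrix of the whole interconnection, including every state of every unit, is Hurwitz. We write $\mathcal T_S$ for the closed-loop transfer matrix from $d$ to $(x,u)$. For an ordinary controller $K$, we write $\mathcal T(K)$.

We also consider the units without a plant, with a scalar input at unit $a$ and a scalar output at unit $b$. We call this a *network from $a$ to $b$* and denote its transfer function by $N_S(s)$.

A real function $\varphi$ of the scenario is *realizable from $a$ to $b$ with width $\omega$* if the following holds. For every $\delta>0$ there is a network of width at most $\omega$ that is stable in all $2^L$ scenarios and satisfies $|N_S(0)-\varphi(S)|\le\delta$ in each.

**Example 1.** The constant $1$ is realizable from $a$ to $a$ with width $0$, by the lag $1/(s+1)$. For a link $e:j\to i$, the function $\xi_e$ is realizable from $j$ to $i$ with width $1$, using one lag at each end. Parallel connection realizes linear combinations. Series connection, from $a$ to $b$ and then from $b$ to $c$, realizes products. In both cases the widths add.

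Finally, a *component* is a strongly connected component of $\Gamma-S$, regarded as a subgraph. It may be a single unit. Put $\gamma_{ab}(S)=1$ if $a$ and $b$ lie in the same component, and $\gamma_{ab}(S)=0$ otherwise.

## IV. Main Result

The design is built from floods. In a *flood* with root $a$, parameter $\eta$ and input $r$, each unit $i$ keeps and broadcasts one scalar $f_i$, with

$$\dot f_i=-f_i+\sum_{e:\,j\to i}\eta^{2^e}\,\xi_e f_j+\begin{cases}r,&i=a,\\0,&i\ne a.\end{cases}$$

A *relay* from $a$ to $b\ne a$, with input $r$, consists of one extra state $z$ at unit $a$ and four floods:

| flood | root | parameter | input |
|---|---|---|---|
| $f^1$ | $a$ | $\eta$ | $r$ |
| $f^2$ | $a$ | $\eta^2$ | $z$ |
| $f^3$ | $b$ | $\eta$ | $f^1_b-f^2_b$ |
| $f^4$ | $a$ | $\eta$ | $z$ |

The extra state obeys $T\dot z=-z+\kappa f^3_a$, and the output is $f^4_b$. A relay from a unit to itself is the lag $1/(s+1)$.

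**Procedure $\mathbb F$**

1. Place a centralized stabilizing controller $K_0$ at unit 1.
2. Carry each scalar measurement to unit 1 by its own relay. Carry each scalar output of $K_0$ to its actuator in the same way.
3. Choose $\eta$ small, then $\kappa$ large, then $T$ large.
4. Speed up all relays by replacing $s$ with $\tau s$, for a small $\tau>0$.

**Theorem 1.** *Let $K_0$ be a strictly proper controller that stabilizes the plant, and let $\varepsilon>0$. Procedure $\mathbb F$ yields one controller, of width at most $4(n_y+n_u)$, with the following property. For every $S$ such that $\Gamma-S$ is strongly connected, the closed loop is stable and*

$$\|\mathcal T_S-\mathcal T(K_0)\|_\infty\le\varepsilon .$$

*Conversely, if $\Gamma-S$ is not strongly connected, there is a controllable and observable plant, with a suitable placement of its sensor and actuator, that no controller stabilizes in scenario $S$.*

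Thus a family of scenarios can be tolerated for all stabilizable and detectable plants exactly when each scenario leaves the network strongly connected. In that case the infimum of the worst-case $H_\infty$ norm of $\mathcal T_S$ equals the infimum over strictly proper centralized controllers. The proof rests on two lemmas.

**Lemma 1.** *The function $\gamma_{ab}$ is realizable from $a$ to $b$ with width $4$, by a relay.*

*Proof.* The case $a=b$ is Example 1, so let $a\ne b$ and $0<\eta<1/L$. The matrix $W$ of surviving link weights in a flood has norm less than one. Every flood is therefore stable in every scenario.

Fix $S$. Let $H_\eta(s)$ be the transfer function to $f_b$ in a flood with root $a$. Let $R_\eta(s)$ be the transfer function to $f_a$ in a flood with root $b$. Give link $e$ the cost $2^e$. Expanding $(I-W)^{-1}$ gives

$$H_\eta(0)=\sum_{\text{surviving walks from }a\text{ to }b}\eta^{\,\text{cost of the walk}}. \tag{1}$$

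So $H_\eta(0)$ is positive if $a$ reaches $b$ and zero otherwise. The same holds for $R_\eta(0)$ in the opposite direction.

Suppose that $a$ reaches $b$. A walk that is not a simple path costs more than some simple path contained in it. Distinct simple paths have distinct link sets, and hence distinct costs. There is thus a unique cheapest walk, of some cost $c$ depending on $S$. The convergent power series (1) gives $H_\eta(0)=\eta^c(1+O(\eta))$, so

$$\frac{H_\eta(0)^2}{H_{\eta^2}(0)}\longrightarrow 1\qquad(\eta\to0). \tag{2}$$

There are finitely many scenarios. Fix $\eta$ so that this ratio is within $\delta/2$ of $1$ in all scenarios in which $a$ reaches $b$.

The transfer function of the relay is

$$N_S(s)=\frac{\kappa R_\eta(s)H_\eta(s)^2}{Ts+1+\kappa R_\eta(s)H_{\eta^2}(s)} .$$

If $\gamma_{ab}=0$, then $N_S(0)=0$. If $\gamma_{ab}=1$, then $N_S(0)$ tends to the ratio in (2) as $\kappa\to\infty$. Fix $\kappa$ so that $|N_S(0)-\gamma_{ab}(S)|\le\delta$ for all $S$. These values do not depend on $T$.

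It remains to choose $T$. Put $\ell=\kappa R_\eta H_{\eta^2}$. Up to a constant, the characteristic polynomial of the relay is $Ts+1+\ell(s)$ times the characteristic polynomials of the four floods. The function $\ell$ is stable and $\ell(0)\ge0$.

Choose $\rho>0$ so that $\operatorname{Re}\ell(s)>-1$ when $\operatorname{Re}s\ge0$ and $|s|\le\rho$. On this set, $Ts+1+\ell(s)$ has positive real part. On the rest of the closed right half plane it is nonzero once $T\rho>1+\|\ell\|_\infty$. One large $T$ serves all scenarios. ∎

The relay never identifies the surviving path. Feedback forces $\eta^{2c}z\approx\eta^c r$, and the fourth flood delivers $\eta^c z\approx r$. The next lemma turns this steady-state accuracy into closed-loop accuracy.

**Lemma 2.** *Consider $\dot\zeta=A_0\zeta+B_0o+E_0d$, $r=C_0\zeta$, and finitely many constant matrices $N_S^*$ such that each $A_0+B_0N_S^*C_0$ is Hurwitz. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If $N_S(s)$ are stable systems with $\|N_S(0)-N_S^*\|\le\delta$, then for all sufficiently small $\tau>0$ each feedback $o=N_S(\tau s)r$ is stable. Moreover, its map from $d$ to $(\zeta,o)$ is within $\varepsilon$, in $H_\infty$, of the map obtained with $o=N_S^*r$.*

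*Proof.* It suffices to treat one $S$, so we drop the index. Put

$$\Phi=(sI-A_0-B_0N^*C_0)^{-1},\qquad \Delta(s)=N(\tau s)-N^*,\qquad o=N^*r+o'.$$

Then

$$\zeta=\Phi(E_0d+B_0o'),\qquad o'=\Delta C_0\Phi\,(E_0d+B_0o').$$

The norm $\|\Delta\|_\infty$ does not depend on $\tau$, and $\Phi$ is stable and strictly proper. Hence there is $\rho$, independent of $\tau$, such that $\|\Delta C_0\Phi\|\le\delta$ when $\operatorname{Re}s\ge0$ and $|s|\ge\rho$. For small $\tau$ we have $\|\Delta\|\le2\delta$ on the remaining half disc. Therefore

$$\|\Delta C_0\Phi\|_\infty\le c\delta,\qquad c=\max(1,\,2\|C_0\Phi\|_\infty),$$

and $c$ does not depend on $N$.

If $c\delta\|B_0\|\le1/2$, the small gain theorem gives stability, and the map from $d$ to $o'$ has norm at most $2c\delta\|E_0\|$. The changes in $\zeta$ and $o$ are $\Phi B_0o'$ and $(I+N^*C_0\Phi B_0)o'$. Both are small when $\delta$ is. ∎

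We can now prove the main result.

*Proof of Theorem 1.* Let $\zeta$ contain the states of the plant and of $K_0$. Let $r$ contain $y$ and the output of $K_0$, and let $o$ contain the input of $K_0$ and $u$. Since both systems are strictly proper, they have the form required by Lemma 2. The choice $N_S^*=I$ gives the centralized closed loop.

By Lemma 1, the $n_y+n_u$ relays are stable and have steady-state gain as close to $I$ as we wish whenever $\Gamma-S$ is strongly connected. The substitution $s\mapsto\tau s$ is implemented by rescaling the relay equations inside each unit. Lemma 2 gives the first assertion.

For the converse, suppose that $a$ cannot reach $b$ in $\Gamma-S$. Take the plant $\dot x=u_b+d$, $y_a=x$. The controller's transfer function from $y_a$ to $u_b$ is zero, so the closed loop keeps the eigenvalue $0$. ∎

### A. Failures that split the network

When the network splits, different components need different control laws. Relays can select among these laws without any switching.

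**Lemma 3.** *Let $D$ be a strongly connected subgraph of $\Gamma$ containing $a$. Let $g_D(S)$ be $1$ if $D$ is a component of $\Gamma-S$, and $0$ otherwise. Then $g_D$ is realizable from $a$ to $a$ with width $9L$.*

*Proof.* For a link $e:j\to i$, put $\lambda_e=\gamma_{aj}\,\xi_e\,\gamma_{ia}$. By Lemma 1 and Example 1, this is realizable from $a$ to $a$ with width $9$. It equals $1$ exactly when $e$ belongs to the component of $a$. That component is determined by its links, so

$$g_D=\prod_{e\in D}\lambda_e\prod_{e\notin D}(1-\lambda_e).$$

Example 1 completes the proof. ∎

**Theorem 2.** *Let $\mathcal F$ be a family of scenarios, and let $\mathcal D$ be the set of components that occur in them. Assign to each $D\in\mathcal D$ a strictly proper controller $K_D$ from the measurements of its units to their controls. Suppose that for each $S\in\mathcal F$ the plant is stabilized by*

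$$K_S=\bigoplus_{D\text{ a component of }\Gamma-S}K_D .$$

*Then for every $\varepsilon>0$ there is one controller, of width at most $|\mathcal D|\,(4n_y+(9L+4)n_u)$, that is stabilizing and satisfies $\|\mathcal T_S-\mathcal T(K_S)\|_\infty\le\varepsilon$ for all $S\in\mathcal F$.*

*If no scenario in $\mathcal F$ has a surviving link between different components, then conversely every controller that is stabilizing for all $S\in\mathcal F$ defines such an assignment, with the same closed loops.*

*Proof.* Let $(A_D,B_D,C_D)$ be the realization of $K_D$. It occurs in a stable closed loop, so $(C_D,A_D)$ is detectable. Choose $M_D$ with $A_D+M_DC_D$ Hurwitz. At one unit $a$ of $D$, place the filter

$$\dot\theta_D=(A_D+M_DC_D)\theta_D+B_D\hat y_D-M_D\nu_D .$$

Connect these filters to the plant through the following gains:

- The entries of $\hat y_D$ are $\gamma_{ia}y_i$, for $i\in D$.
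- The signal $\nu_D$ is $g_D\,C_D\theta_D$.
- Each entry of $\nu_D$ is multiplied by $\gamma_{ai}$ and added to the corresponding control, which belongs to unit $i$.

First take these gains to be exact. If $D$ is a component of $\Gamma-S$, its filter becomes the realization of $K_D$. If it is not, then $\nu_D=0$, so the filter is stable and drives nothing. The closed loop is therefore that of $K_S$, followed by stable filters.

By Lemmas 1 and 3, the gains are realizable with the stated total width. Apply Lemma 2, with $r$ containing $y$ and all $C_D\theta_D$, and with $o$ containing $u$ and all $\hat y_D,\nu_D$.

For the converse, the units of a component $D$ receive nothing from outside $D$. Together with the links of $D$, they form a strictly proper controller that depends only on $D$. ∎

The converse applies to two-way networks in which the two directions of a connection fail together. In that setting the theorem gives an exact test for a single cut.

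**Corollary 1.** *Suppose that each scenario in $\mathcal F$ has at most two components, with no surviving link between them. One controller, of some finite width, stabilizes the plant for all $S\in\mathcal F$ if and only if, for each $S$ separately, the plant has no fixed mode in the closed right half plane for the block diagonal pattern given by the components.*

*This applies to a connected two-way network in which any one connection may be cut. In that case the width is polynomial in $L$, $n_y$ and $n_u$.*

*Proof.* Necessity follows from [4]. For sufficiency, use [4] to choose a stabilizing block diagonal controller for each partition of the units that occurs. By Lemma 2, appending a fast lag makes it strictly proper while preserving stability.

A partition with at most two parts is determined by any one of its parts. We may therefore let $K_D$ be the block, for the units of $D$, of the controller chosen for that partition. Theorem 2 now applies. For a single cut, $|\mathcal D|\le2(L+1)$. ∎

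### B. How many return paths are needed

Relays use a route from the receiver back to the sender. The next result determines how many such routes are necessary.

Say that $a$ can *signal to $b$ despite $k$ failures* if, for every $\delta>0$, some network from $a$ to $b$ is stable and satisfies $|N_S(0)-1|\le\delta$ whenever $|S|\le k$. The width is unrestricted. By Lemma 2, such a network can replace a perfect wire in a stable, strictly proper loop.

**Theorem 3.** *Let $a\ne b$ and $k\ge1$. Then $a$ can signal to $b$ despite $k$ failures if and only if $\Gamma$ has $k+1$ link-disjoint paths from $a$ to $b$ and $k$ link-disjoint paths from $b$ to $a$. The forward paths may share links with the return paths.*

*Proof of necessity.* With at most $k$ disjoint forward paths, Menger's theorem gives a scenario with $|S|\le k$ and $N_S=0$.

With fewer than $k$ disjoint return paths, there is a set $Y$ of units, containing $b$ but not $a$, that is left by at most $k-1$ links. Let $S_0$ be the set of these links. Let $e_1,\dots,e_n$ be the links entering $Y$; we may assume $n\ge1$.

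Once $S_0$ has failed, nothing outside $Y$ depends on anything inside it. The transfer function is then a sum of $n$ fixed contributions, one for each entering link. Hence

$$\sum_{i=1}^n N_{S_0\cup\{e_i\}}=(n-1)N_{S_0}.$$

All these scenarios have at most $k$ failures. Evaluating at $s=0$ gives $n(1-\delta)\le(n-1)(1+\delta)$, that is,

$$\delta\ge\frac1{2n-1}. \tag{3}$$

*Proof of sufficiency.* Fix $k$ link-disjoint simple return paths, and let $\Omega$ be the set of their links. Call $S$ *critical* if $|S|\le k$ and $\gamma_{ab}(S)=0$. Some forward path always survives $k$ failures. A critical scenario therefore consists of exactly one link from each return path. In particular, $S\subseteq\Omega$.

Let $S$ be critical, and let $D\ne D'$ be the components of $a$ and $b$. We claim that some path from $D$ to $D'$ avoids $\Omega$ entirely.

Take a surviving simple path $\Pi$ from $a$ to $b$, and mark its units that lie on a return path. If a marked unit comes before the failed link of that return path, it is reachable from $b$. It also reaches $b$ along $\Pi$, so it lies in $D'$. If it comes after the failed link, it reaches $a$ and is reachable from $a$, so it lies in $D$.

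Both ends of $\Pi$ are marked. Hence there are consecutive marked units $i\in D$ and $j\in D'$. Let $J$ be the part of $\Pi$ between them. If $J$ contained a link of $\Omega$, both ends of that link would be marked, so $J$ would consist of that link alone. As the link survives, $i$ and $j$ would lie on the same side of the failed link of its return path. They would then lie in the same component, a contradiction. This proves the claim.

For each pair $(D,D')$ arising from a critical scenario, fix one such $i$, $j$ and $J$. Define

$$\varphi=\gamma_{ab}+\sum_{(D,D')}g_D\;\gamma_{ai}\Big(\prod_{e\in J}\xi_e\Big)\gamma_{jb}\;g_{D'} .$$

This is realizable from $a$ to $b$ by Lemmas 1 and 3 and Example 1.

Let $|S|\le k$. If $S$ is not critical, the first term is $1$. The others vanish, since no $D$ in the sum contains $b$. If $S$ is critical, only the term for its own pair of components can be nonzero. That term is $1$, because $S\subseteq\Omega$ and $J$ avoids $\Omega$. Thus $\varphi(S)=1$. ∎

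### C. Why one scalar is not enough

The last result shows that vector signals are essential for this kind of protection.

**Theorem 4.** *Consider a network from $a$ to $b\ne a$ in which unit $a$ broadcasts a single scalar. The other units may have any width. Let $\deg a$ be the total number of links entering or leaving $a$. Suppose the network is stable with no failure and after the failure of any one of these links. If its nominal steady-state gain is $h\ne0$, then one of these failures changes the gain by at least $|h|/\deg a$.*

*Proof.* Let $e$ range over the $d_o$ links leaving $a$, and $f$ over the $d_i$ links entering it. All other links work. Since $w_a$ is scalar, there are rational functions $n_e$ and $\ell_{ef}$ such that the transfer function and the characteristic polynomial are

$$N_\xi=\frac{\sum_e\xi_en_e}{1-\sum_{e,f}\xi_e\xi_f\ell_{ef}},\qquad \chi_\xi=\chi_0\Big(1-\sum_{e,f}\xi_e\xi_f\ell_{ef}\Big).$$

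Here $\chi_0$ is the characteristic polynomial with all links at $a$ removed. Both $\chi_\xi$ and $\chi_\xi N_\xi$ are polynomials for every $\xi$. Taking $\xi$ with one or two nonzero entries shows that $\chi_0n_e$ and $\chi_0\ell_{ef}$ are polynomials, so they can be evaluated at $s=0$.

Let $c_e$ be the value $\chi_\xi(0)$ after link $e$ fails, divided by its nominal value. Let $h_e$ be the gain after that failure. Define $c_f$ and $h_f$ in the same way. Stability gives $c_e,c_f>0$, since a monic Hurwitz polynomial is positive at $0$.

The bilinear form of $\chi_\xi$ gives

$$\sum_e(c_e-1)=\sum_f(c_f-1)=:\beta .$$

The numerator $\chi_\xi N_\xi$ is homogeneous and linear in the $\xi_e$, and independent of the $\xi_f$. Therefore

$$\sum_ec_e\frac{h_e}{h}=d_o-1,\qquad c_f\frac{h_f}{h}=1 .$$

Let $\delta$ be the largest relative change in gain. We may assume $\delta<1$. Then $c_f\ge1/(1+\delta)\ge1-\delta$, so $\beta\ge-d_i\delta$. It follows that

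$$d_o-1\ \ge\ (1-\delta)(d_o+\beta)\ \ge\ (1-\delta)(d_o-d_i\delta)\ \ge\ d_o-(d_o+d_i)\delta .$$

Hence $\delta\ge1/\deg a$. ∎

In particular, the approximation in Theorem 1 is impossible with width one, even on the complete graph with $m\ge3$ units. To see this, take the unactuated plant $\dot x=-x+d$, $y_a=x$, and let $K_0$ be the lag $1/(s+1)$ from $y_a$ to $u_b$.

## V. Specific Examples

### A. Two counter-rotating rings

The directed ring considered in [1] loses strong connectivity when any link fails. Add the opposite ring, and give each of the $m\ge3$ units one sensor and one actuator. Theorem 1 provides a single controller of width at most $8m$ for any stabilizable and detectable plant. It tolerates the loss of any one link, of both links between two neighbors, or of an entire ring.

This width is optimal up to a constant factor. Let $n=\lfloor m/2\rfloor$, and take the plant $\dot x=-x+d$, $y=x$. Let $K_0$ be given by $u_{n+i}=y_i/(s+1)$ for $1\le i\le n$, with the other controls zero.

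Suppose the link $1\to m$ fails. The network remains strongly connected, but all information leaving units $1,\dots,n$ passes through $w_n$. The steady-state gain from $(d_1,\dots,d_n)$ to $(u_{n+1},\dots,u_{2n})$ therefore has rank at most $\dim w_n$. The ideal gain is $I_n$, so any accuracy $\varepsilon<1$ requires width at least $n$.

### B. Two routes and one return link

Consider the links

$$1:a\to b,\qquad 2:a\to c,\qquad 3:c\to b,\qquad 4:b\to a .$$

This network meets the condition of Theorem 3 with $k=1$. Here there is an explicit gain,

$$\varphi=\xi_1+\xi_2\xi_3\xi_4-\xi_1\xi_2\xi_3\xi_4 .$$

It equals $1$ with no failure and after any single failure. Since $\xi_e^2=\xi_e$, its three terms are realized by sending separate copies of the signal along the walks $ab$, $acbacb$ and $abacb$.

Both resources are needed. If $a$ broadcasts only one scalar, Theorem 4 shows that some single failure either destabilizes the network or changes its gain by at least a third. If link 4 is removed from the design, (3) gives $\delta\ge1/3$ at every width. The latter bound is attained by $\tfrac23(\xi_1+\xi_2\xi_3)$.

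## VI. Conclusion

With vector signals, a fixed linear controller can approach centralized performance under every undetected failure pattern that preserves strong connectivity. When a two-way network can split into two isolated parts, the separate fixed-mode tests decide whether one controller suffices. We also found the exact number of forward and return paths needed to protect a signal, and showed that a sender with a scalar broadcast cannot obtain such protection.

These are existence results. The construction uses link weights as small as $\eta^{2^{L+1}}$, with correspondingly large gains and fast dynamics. It would be very sensitive to link noise, and we have not analyzed rapidly changing failure patterns. The least width that suffices to realize $\gamma_{ab}$ on every graph lies between two and four, and we have not determined it. For two-way networks that split into three or more parts, Theorem 2 reduces the problem to choosing compatible controllers for the components, but it does not decide when that choice is possible.
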